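# Polynomially Correlated Knapsack is Solvable in Randomized Time $O(n+b^{13/9+\varepsilon})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Karande proved that 0-1 knapsack stays NP-complete when the value of each item is the $m$-th power of its weight. For every fixed integer $m\ge2$ and $\varepsilon>0$, we give a randomized algorithm that, with high probability, solves this problem exactly for all capacities up to $b$. Its expected time on $n$ items is $O(n+b^{13/9+\varepsilon})$. The best earlier bound of this form known to us is the slightly subquadratic one for general knapsack. The time analysis uses the two-ends Furstenberg inequality of Wang and Wu and, for $m\neq2$, its extension to curves by O'Regan, Wu and Yi. We also show that an exponent below $5/4$ for all capacities would speed up batches of minimum-witness convolutions.

## 1 Introduction

Given positive integer weights $a_1,\dots,a_n$ and a capacity $b$, the *polynomially correlated knapsack problem* $\mathcal X_m$ is the integer program

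$$\mathrm{OPT}(b)=\max\Big\{\sum_{i=1}^n a_i^m x_i\ :\ \sum_{i=1}^n a_ix_i\le b,\ \ x_i\in\{0,1\}\Big\}.$$

Karande [Kar09] proved that its decision version is NP-complete for each fixed positive integer $m$, and noted that it has a pseudopolynomial algorithm. Both statements also hold for general knapsack, so they leave open whether the correlation helps an algorithm.

For $m=1$ it does: the problem is subset sum, which takes time $\tilde O(n+b)$ [Bri17]. For $m\ge2$ we know only of the bounds for general knapsack:

- $O(n+Db)$, where $D$ is the number of distinct weights [AT19];
- $\tilde O(n+b\sqrt{p_{\max}})$, where $p_{\max}$ is the largest value [BDP24];
- $\tilde O(n+a_{\max}^2)$ [Bri24], [Jin24], recently made subquadratic [Zho26];
- $\tilde O(n+b^{2-\mu})$ for a small constant $\mu>0$, by [CMWW19] and [AV26] (see also [SS26]).

As functions of $b$, all of these are at least nearly quadratic in the worst case on $\mathcal X_m$. Our main result is the following.

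**Theorem 1.1** *Fix an integer $m\ge2$ and $\varepsilon>0$. There is a randomized word-RAM algorithm for $\mathcal X_m$ that runs in expected time $O(n+b^{13/9+\varepsilon})$ and, with probability at least $1-1/b$, outputs $\mathrm{OPT}(x)$ for all $0\le x\le b$.*

It matters that $13/9<3/2$. The *minimum-witness convolution* of $X,Y\subseteq\{0,\dots,N-1\}$ asks, for every $k$, for the least $x\in X$ with $k-x\in Y$. Its standard bound is $\tilde O(N^{3/2})$ [LP18], [LPV20]. If values may be an arbitrary convex function of weights, knapsack for all capacities contains this problem with $b=O(N)$. For powers we prove a weaker embedding.

**Theorem 1.2** *Fix an integer $m\ge2$ and $\gamma\ge1$. If $\mathcal X_m$ can be solved for all capacities up to $b$ in time $O(n+b^\gamma)$, then for every $\delta>0$, any $N$ minimum-witness convolutions of length $N$ can be computed in total time $O(N^{2\gamma+\delta})$.*

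Thus $\gamma<5/4$ would beat the standard bound of $\tilde O(N^{5/2})$ for this task.

The proof of Theorem 1.1 is geometric. Draw the dynamic programming table as a staircase in the weight-value plane. Adding one item from a set places a translate of the curve $y=x^m$ at each point of the staircase. We search for the new staircase from coarse to fine resolution, and work only where a translate passes close to it. The running time is then a count of approximate incidences between points and curves.

There can be about $b^{3/2}$ such incidences. The reason is the phenomenon behind Karande's reduction: on a short range of weights the curve is almost straight, so the staircase can follow it. The Furstenberg inequality shows that this is the only obstacle, in the sense that a large set of incidences must be concentrated on short arcs. The algorithm detects these arcs and treats them by fast Fourier transforms (FFTs).

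Several tools are borrowed. Coarse-to-fine pruning is used for structured $(\min,+)$-convolution in [CDXZ22] and [BC23]. Those algorithms need a small range of values or near-convexity of both inputs, and we have neither. We also use reduced costs [BZ80], Wolff's two-ends reduction [Wol95], random sampling in arrangements [Cla87], the combination of FFTs and direct search for witnesses [LP18], and color coding [Bri17], [CMWW19].

Section 2 handles light items and section 3 proves the incidence bound. Section 4 shows how to add one heavy item, and section 5 completes the proof of Theorem 1.1. Theorem 1.2 is proved in section 6.

**Conventions.** Constants may depend on $m$ and $\varepsilon$, and $\tilde O$ hides powers of $\log b$. By increasing $b$, we assume that it is a large power of two and that only capacities $x<b$ are required. Items of weight at least $b$ are discarded. Let $w_0$ be the least power of two that is at least $b^{5/9}$. An item is *light* if its weight is below $w_0$, and *heavy* otherwise. A *dyadic interval* has the form $[j2^i,(j+1)2^i)$.

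## 2 The special case of light items

**Lemma 2.1** *If all items are light, then $\mathrm{OPT}(x)$ can be computed for all $x<b$ in time $O(n+b^{13/9})$.*

Order the items by nonincreasing efficiency $a_i^{m-1}$. This order is monotone in the weights. We may restrict attention to capacities $x$ below the total weight. Let $G$ be the longest prefix that fits in capacity $x$, and let $u$ be the weight of the next item.

**Lemma 2.2** *Every optimal solution $T$ for capacity $x$ satisfies $\sum_{i\in T\triangle G}\min(a_i,|a_i-u|)=O(u)$.*

**Proof:** Put $\lambda=u^{m-1}$. The number $a_i^m-\lambda a_i$ is nonnegative on $G$ and nonpositive elsewhere. Since $T$ is at least as valuable as $G$,

$$\sum_{i\in T\triangle G}|a_i^m-\lambda a_i|=\sum_{i\in G}(a_i^m-\lambda a_i)-\sum_{i\in T}(a_i^m-\lambda a_i)\le\lambda\Big(x-\sum_{i\in G}a_i\Big)<\lambda u.$$

We have $a^m-\lambda a=\lambda u\,h(a/u)$, where $h(y)=y^m-y$. The function $h$ vanishes at $0$ and $1$, and $h''$ is nonzero with constant sign on $(0,\infty)$. Hence $|h(y)|\ge2|h(1/2)|\min(y,|y-1|)$ for $y\ge0$, and the claim follows. □

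**Proof of Lemma 2.1:** Let $\kappa=\lceil b^{4/9}\rceil$. Divide the possible weights into $O(b^{1/9})$ strips of $\kappa$ consecutive integers, numbered in the efficiency order. Let $X_j$ be the interval of capacities $x<b$ for which $u$ lies in strip $j$.

Fix $j$ with $X_j\ne\emptyset$. Call the items in strips $j-1,j,j+1$ *near*, and the others *far*. A far weight $a$ has $|a-u|>\kappa$, so $a\le(w_0/\kappa)\min(a,|a-u|)$. By Lemma 2.2, the far items in $T\triangle G$ have total weight at most some $E=O(w_0^2/\kappa)=O(b^{2/3})$.

Let $P$ consist of the items in the strips before $j-1$. For $x\in X_j$ we have $P\subseteq G$, and $x$ exceeds the weight of $P$ by less than $\ell_j=|X_{j-1}|+|X_j|$. Starting from $P$, tabulate the best change in value for each exact change in weight:

1. On the range $[-E,E]$, first allow removals from $P$, and then additions of the other far items.
2. Extend the range to $[-E,E+\ell_j]$ and allow additions of near items.

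Prefix maxima of this table give $\mathrm{OPT}(x)$ for all $x\in X_j$.

All copies of one weight $a$ can be processed in time linear in the table length, by a sliding-window maximum in each residue class modulo $a$ (or by [AT19]). Since $\sum_j\ell_j\le2b$, the total time after counting the copies is

$$O\Big(b^{1/9}w_0E+\kappa\sum_j(E+\ell_j)\Big)=O(b^{4/3}+b^{13/9}).\qquad\square$$

## 3 Contacts between curves and a staircase

In this section and the next, $f(a)=\beta a^m$ for some $\beta>0$. No constant depends on $\beta$.

Let $\Delta,\nu,w$ be powers of two with $1\le\Delta\le w$ and $\sqrt w\le\nu\le w\le b$. Let $G:\mathbb Z\to\mathbb R$ be nondecreasing. Let $Z\subseteq[-4b,4b]$ be a set of integers that are pairwise at least $\Delta$ apart, with a real number $y_z$ given for each $z\in Z$. A *contact* is a pair $(z,a)$, with $z\in Z$ and $a\in[w,2w)$ an integer, such that

$$G(z+a-2\Delta)\le y_z+f(a)\le G(z+a+2\Delta).$$

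**Lemma 3.1** *Each $z\in Z$ can be assigned $O(b^\varepsilon)$ intervals of length $\nu$, called its homes, so that all but*

$$O\big(b^{1+\varepsilon}(w^2/\nu)^{1/3}\big)$$

*contacts $(z,a)$ have $a$ in a home of $z$.*

We first state the result from harmonic analysis that we need. Write $\|\phi\|=\max_{[-2,2]}(|\phi|+|\phi'|+|\phi''|)$. Following [OPY25], a family $\mathcal F\subset C^2([-2,2])$ is *$T$-transversal* if every difference $\psi$ of two members satisfies

$$\|\psi\|\le T\,(|\psi(u)|+|\psi'(u)|)\qquad\text{for all }u\in[-2,2].$$

**Theorem 3.2 (two-ends Furstenberg inequality [WW24], [OWY26])** *For all $T\ge1$ and $0<\eta<1$ there is $c>0$ such that the following holds whenever $1/\delta$ is a power of two. Let $\mathcal F$ be a $T$-transversal family with $\|\phi\|\le1$ for all its members, whose slopes $\phi'(0)$ are pairwise at least $\delta$ apart. For each $\phi\in\mathcal F$, let $\mathcal P(\phi)$ be a set of between $M$ and $2M$ dyadic $\delta$-squares in $[0,1]^2$ that meet the graph of $\phi$. Suppose that every vertical strip of width $r\in[\delta,1]$ meets at most $Tr^\eta M$ squares of $\mathcal P(\phi)$. Then*

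$$\Big|\bigcup_{\phi\in\mathcal F}\mathcal P(\phi)\Big|\ge c\,\delta^{\eta}\,(\delta M)^{1/2}\,M\,|\mathcal F|.$$

For lines this follows from [WW24, Theorem 2.1], restated as [WW25, Theorem 1.3]. For curves it is a special case of [OWY26, Theorem 1.5]. In their terminology, $\mathcal F$ is a Katz–Tao $(\delta,1)$-set, and the shadings $\mathcal P(\phi)$ have density about $\delta M$ and are $(\eta,\eta^2/2)$-two-ends for small $\delta$. These results build on the Furstenberg set theorem [OS23], [RW23].

When $m=2$, the version for lines is enough. The functions to which we apply the theorem then share a quadratic term, and subtracting it is a bi-Lipschitz change of coordinates that makes their graphs straight.

**Proof of Lemma 3.1:** There are $O(bw/\Delta)$ pairs $(z,a)$ in all, and $w/\nu\le(w^2/\nu)^{1/3}$ because $\nu\ge\sqrt w$. So we may assume that $\nu/\Delta$ exceeds a large constant. Put $N=w/\Delta$ and $\eta=\varepsilon/4$, where without loss of generality $\varepsilon<1$.

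*Normalization.* Divide horizontal coordinates by $\Delta$, and vertical coordinates by $C\beta\Delta w^{m-1}$ for a large constant $C$. Then $f$ becomes $g(u)=(N/C)(u/N)^m$. For a constant $c_0>0$, on $[N/2,3N]$ we have

$$0<g'\le\frac1{10},\qquad\frac{c_0}N\le|g''|\le\frac1{10N},\qquad|g'''|\le\frac1{10N^2}.\tag{1}$$

The function $x\mapsto y_z+f(x-z)$ becomes a translate $g_z$ of $g$. The polygonal path through the points $(x,G(x))$ becomes a nondecreasing curve $\Gamma$. By continuity, each contact $(z,a)$ gives a point on the graph of $g_z$, with abscissa $(z+a)/\Delta$, within horizontal distance $2$ of $\Gamma$.

Let $Y_z$ be the set of integers $j$ for which the column $[j,j+1)\times\mathbb R$ contains such a point. For each $j\in Y_z$, choose one such point and the unit grid square containing it. Each element of $Y_z$ accounts for at most $\Delta$ contacts.

*Pieces.* Start with $Y=Y_z$. Among the dyadic intervals $I$ of length $L\in[1,N/16]$, choose one that maximizes $|Y\cap I|/L^\eta$. Call $Y\cap I$ a *piece of length $L$*, remove it from $Y$, and repeat until $Y$ is empty.

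The set $Y$ is covered by 18 dyadic intervals of length $N/16$, so each round removes at least a fraction $N^{-\eta}/18$ of it. Hence there are $O(N^\eta\log N)$ rounds. By maximality, each piece satisfies

$$|Y\cap I'|\le(|I'|/L)^\eta\,|Y\cap I|\qquad\text{for all dyadic }I'\subseteq I\text{ with }|I'|\ge1.\tag{2}$$

The pieces of length at most $\nu/\Delta$ define the homes of $z$. Group all the other pieces by their round number, their length $L$, and the power of two $M$ for which their size lies in $[M,2M)$. There are $O(N^\eta\log^3N)$ groups.

Fix a group, say with $k$ pieces. It has at most one piece for each $z$, so

$$k=O(b/\Delta).\tag{3}$$

*Boxes.* Consider a piece of $z$ with interval $[u_0,u_0+L)$. Let $v_0$ be the multiple of $L/4$ with $v_0\le g_z(u_0)<v_0+L/4$. Assign the piece to the box $[u_0,u_0+L]\times[v_0,v_0+L]$. By (1), this box contains its squares.

We claim that only $O(b/(\Delta L))$ boxes receive a piece. By (2), the extreme columns of a piece are $\Omega(L)$ apart. Since $L$ exceeds a large constant and $\Gamma$ is monotone, $\Gamma$ has an arc of horizontal extent $\Omega(L)$ inside the box widened by $2$ on each side. The widened boxes have bounded overlap, and they lie over an interval of length $O(b/\Delta)$. This proves the claim.

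*Counting in one box.* Suppose that a box receives $k'$ pieces. For the corresponding $z$, define

$$\phi_z(u)=\frac{g_z(u_0+Lu)-v_0}L,\qquad-2\le u\le2.$$

Since $L\le N/16$, only arguments of $g$ in $[N/2,3N]$ occur. So (1) gives $\|\phi_z\|\le1$. For $\psi=\phi_z-\phi_{z'}$ and $d=|z-z'|/\Delta$, the mean value theorem gives

$$\frac{c_0d}N\le|\psi'|\le\frac d{10N},\qquad|\psi''|\le\frac d{10N}$$

throughout $[-2,2]$. The family is therefore $O(1)$-transversal.

Keep every $\lceil N/(c_0L)\rceil$-th value of $z$ in sorted order, starting with the first. This leaves $\Omega(k'L/N)$ functions whose slopes at $0$ are $1/L$-separated. The rescaled squares satisfy the strip condition of Theorem 3.2, by (2).

The box contains only $O(L)$ unit squares within distance $2$ of the monotone curve $\Gamma$. Theorem 3.2 with $\delta=1/L$ thus gives

$$L^{-\eta}\,(M/L)^{1/2}\,M\cdot\frac{k'L}N=O(L),$$

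that is, $k'M^{3/2}=O(NL^{1/2+\eta})$.

*Summing.* Adding over the boxes gives $kM^{3/2}=O\big((b/\Delta)NL^{\eta-1/2}\big)$. Together with (3), this yields

$$kM=k^{1/3}(kM^{3/2})^{2/3}=O\big((b/\Delta)\,L^\eta\,(N^2/L)^{1/3}\big).$$

The group accounts for at most $2kM\Delta$ contacts, and $N^2/L\le w^2/\nu$ because $L>\nu/\Delta$. Summing over the groups proves the lemma. □

## 4 Adding one heavy item

A *table* is a nondecreasing function $F:\mathbb Z\to\mathbb R$ that is constant on $x<0$ and constant on $x\ge b-1$. It is stored as an array.

**Lemma 4.1** *Let $w$ be a power of two with $w_0\le w<b$. Fix a table $F$ and a set of integers $A\subseteq[w,2w)$. Let $R$ contain each element of $A$ independently with probability $\rho\in(0,w/b]$. Given $F$ and $R$, one can compute*

$$H(x)=\max_{a\in R}\big(F(x-a)+f(a)\big),\qquad0\le x<b,$$

*without error and in expected time $O(wb^{4/9+3\varepsilon})$. The expectation includes the choice of $R$.*

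We first give the subroutine for short arcs.

**Lemma 4.2** *Let $S$ and $X$ be sets of integers, each contained in an interval of $\nu$ consecutive integers, with $\max S<\min X$. Let $R$ be any set with a constant-time membership test. The numbers*

$$\max\{F(s)+f(x-s):s\in S,\ x-s\in R\},\qquad x\in X,$$

*can be computed without error in expected time $\tilde O\big((|S|+|X|)\,\nu^{2/3}\big)$.*

**Proof:** Put $h=|S|+|X|\le2\nu$. If $h\le4\nu^{2/3}$, try all pairs. Otherwise let $r=\lceil h/\nu^{2/3}\rceil$.

At each $x\in X$, order $S$ by the value $F(s)+f(x-s)$, breaking ties by $s$. Write $\prec$ for this order. The difference of two such values is strictly monotone in $x$, so any two elements change order at most once. Call $s$ a *witness* for $x$ if $x-s\in R$. We want the highest witness for each $x$.

Draw $r$ elements of $S$ independently and uniformly. Add a bottom and a top sentinel, and sort the distinct sampled elements at every $x\in X$. A *cell* is a triple $(\sigma,\tau,J)$, where $J$ is a maximal run of consecutive elements of $X$ on which $\sigma$ is immediately below $\tau$ in the sorted sample. As $x$ increases, the order evolves by at most $\binom r2$ adjacent transpositions in total. Each creates at most three new adjacencies, so there are $O(r^2)$ cells.

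For each cell, split $S$ into three sets:

- $U$, the elements that are $\succeq\tau$ at both ends of $J$, and hence throughout $J$;
- $D$, the elements that are $\prec\sigma$ at both ends of $J$, and hence throughout $J$;
- $C$, the remaining elements.

One FFT of length $O(\nu)$ per cell determines, for all $x\in J$, whether $U$ contains a witness for $x$.

For each $x$, take the lowest cell over $x$ whose set $U$ contains no witness, and search its set $C$ directly. Such a cell exists because the top cell has $U=\emptyset$.

To check correctness, let $s^*$ be the highest witness for $x$, if there is one. The cell over $x$ with $\sigma\preceq s^*\prec\tau$ has no witness in its set $U$. The chosen cell is therefore this cell or a lower one, so its set $D$ does not contain $s^*$. Its set $U$ does not contain $s^*$ either. Hence $s^*\in C$.

It remains to bound $|C|$. This set is determined by $\sigma$, $\tau$ and the ends of $J$, and it contains no sampled element other than $\sigma$. Fix the draws or sentinels that supply $\sigma$ and $\tau$, and fix the ends of $J$. There are $O(h^4)$ ways to choose these positions and ends. If the resulting set has more than $1+40(h/r)\ln h$ elements, then the other draws all miss $C\setminus\{\sigma\}$ with probability at most $h^{-20}$. So the largest set $C$ has expected size $O((h/r)\log h)$.

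The total expected time is $\tilde O(hr+r^2\nu+h^2/r)=\tilde O(h\nu^{2/3})$. □

We now describe the algorithm for Lemma 4.1. If $R=\emptyset$, it returns $H=-\infty$. Let $\nu$ be the least power of two that is at least $\max(\sqrt w,\ w^2/b^{4/3})$. Then $\nu\le2w^{2/3}$, and

$$w/\nu\le(w^2/\nu)^{1/3}\le b^{4/9}.\tag{4}$$

The algorithm runs through the scales $\Delta=w,w/2,\dots,1$. A *task* at scale $\Delta$ is a pair $(x,a)$, where $x\in[0,b)$ is a multiple of $\Delta$ and $a\in A$. It stands for the values $F(x'-a)+f(a)$ at the capacities $x'\in[x,x+\Delta)$.

The *target* of the task is $x$, and its *source* is $s=\Delta\lfloor(x-a)/\Delta\rfloor$. Its *block* is $(\lfloor s/\nu\rfloor,\lfloor x/\nu\rfloor)$. All its arguments $x'-a$ lie in $[s,s+2\Delta)$, and the pair $(s,a)$ determines the task.

We keep a list $\mathcal L$ of tasks with $a\in R$, and an array $H_0$, subject to the following invariant:

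> For every $x'\in[0,b)$, the number $H(x')$ is the maximum of $H_0(x')$ and the values that the listed tasks give at $x'$.

Initially $H_0=-\infty$, and $\mathcal L$ consists of all tasks at scale $w$ with $a\in R$. There are at most $b$ of them.

A listed task is *popular* if its block contains at least a $b^{-2\varepsilon}$ fraction of the listed tasks with its source, and also at least a $b^{-2\varepsilon}$ fraction of the listed tasks with its target. At each scale we perform three steps.

1. **Prune.** Use the invariant to compute $H(x)$ at all targets. Delete each task with $F(x+\Delta-a)+f(a)<H(x)$.
2. **Solve short arcs.** Skip this step unless $w>b^{8/9}$ and $\Delta\le\nu$. Otherwise repeat the following while $\mathcal L$ is nonempty and at least half of its tasks are popular. In each block containing popular tasks, apply Lemma 4.2 to $S=\bigcup[s,s+2\Delta)$ and $X=\bigcup[x,x+\Delta)$, where the unions run over those tasks. Replace $H_0$ by its maximum with the results, and delete the popular tasks.
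3. **Refine.** If $\Delta>1$, replace each task by its two halves. If $\Delta=1$, output the values computed in step 1.

Since $F$ and $H$ are nondecreasing, a task deleted in step 1 never attains $H$. In step 2, each of $S$ and $X$ lies in an interval of length $2\nu$. All differences between them are at least $w-4\nu>0$, so Lemma 4.2 applies with $2\nu$ in place of $\nu$. Its results are at most $H$, and at least the values of the deleted tasks. Thus the invariant is preserved and the output is correct.

**Lemma 4.3** *At every scale, the expected size of $\mathcal L$ just before step 3 is $O(wb^{4/9+\varepsilon})$.*

**Proof:** We use throughout that $b\le wb^{4/9}$ and $\rho b\le w$. Put $k=\lceil4\ln b/\rho\rceil$, so that $\rho k=O(\log b)$.

If $|A|<k$, the expected number of tasks with $a\in R$ is $O(b\log b)$. If $\Delta>\nu$, it is at most $\rho bw/\nu\le wb^{4/9}$, by (4). So assume that $|A|\ge k$ and $\Delta\le\nu$.

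We first replace $H$ by a staircase that does not depend on $R$. For $x\in\mathbb Z$, let $Q(x)$ be the $k$-th largest of the numbers $F(x-a)+f(a)$ with $a\in A$. Then $Q$ is nondecreasing. Since $(1-\rho)^k\le b^{-4}$, we have $H\ge Q$ on $[0,b)$ except with probability at most $b^{-3}$. As $|\mathcal L|\le b^2$ always, we may ignore this exceptional event. Every task that survives step 1 then satisfies

$$F(x+\Delta-a)+f(a)\ge Q(x).\tag{5}$$

Call any task satisfying (5) a *candidate*, whether or not $a\in R$. We apply Lemma 3.1 to the candidates twice.

- **Sources.** Take $G=Q$, $z=s+2\Delta$ and $y_z=F(z)$. We have $x+\Delta<z+a\le x+2\Delta$, so (5) gives $y_z+f(a)\ge G(z+a-2\Delta)$. Hence $(z,a)$ is a contact unless $F(z)+f(a)>Q(z+a)$. For each of the $O(b)$ values of $z+a$, this exception occurs for fewer than $k$ values of $a$.
- **Targets.** Take $G(u)=-F(-u)$, $z=-x$ and $y_z=-Q(x)$. Again (5) gives $y_z+f(a)\ge G(z+a-2\Delta)$. Hence $(z,a)$ is a contact unless $F(x-a)+f(a)>Q(x)$. For each $x$, this exception occurs for fewer than $k$ values of $a$.

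This assigns homes to all sources and targets, independently of $R$. Call a candidate *local* if $a$ lies both in a home of its source and in a home of its target. By Lemma 3.1 and (4), there are $O(kb+b^{13/9+\varepsilon})$ nonlocal candidates. Let $V$ be the number of them with $a\in R$. Then

$$\mathbb E\,V=O(b\log b+\rho b^{13/9+\varepsilon})=O(wb^{4/9+\varepsilon}).\tag{6}$$

There are two cases.

1. $w\le b^{8/9}$. Here $\nu\le2\sqrt w\le2b^{4/9}$. There are only $O(b^{1+\varepsilon}\nu)$ local candidates, so the expected number of them with $a\in R$ also obeys the bound in (6).
2. $w>b^{8/9}$. The local tasks with a given source lie in $O(b^\varepsilon)$ blocks. Those that fail the source condition for popularity therefore form an $O(b^{-\varepsilon})$ fraction of the listed tasks with that source. The same holds for targets. For large $b$, at most $|\mathcal L|/4$ listed tasks are thus both local and unpopular. When step 2 ends, at least $|\mathcal L|/2$ tasks are unpopular. Hence $|\mathcal L|\le4V$, and (6) applies. □

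**Proof of Lemma 4.1:** There are $O(\log b)$ scales. Refinement doubles the list, and each repetition in step 2 at least halves it. By Lemma 4.3, the expected time outside the calls to Lemma 4.2 is $\tilde O(wb^{4/9+\varepsilon})$.

Step 2 makes $O(\log b)$ repetitions per scale. In one repetition, each source and each target contributes to at most $b^{2\varepsilon}$ blocks. So the sum of $|S|+|X|$ over the calls is $O(b^{1+2\varepsilon})$. The step runs only when $w>b^{8/9}$, and then $\nu\le2w^2/b^{4/3}$. The calls therefore take expected time

$$\tilde O(b^{1+2\varepsilon}\nu^{2/3})=\tilde O(w^{4/3}b^{1/9+2\varepsilon})\le\tilde O(wb^{4/9+2\varepsilon}).\qquad\square$$

## 5 $\mathcal X_m$ is solvable in time $O(n+b^{13/9+\varepsilon})$

**Proof of Theorem 1.1:** Compute the optimal values for the light items by Lemma 2.1, and store them in a table $F$. For $x<0$, let $F(x)$ be a negative number whose magnitude exceeds the value of every feasible solution. It remains to add the heavy items.

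*Removing repeated weights.* Regard each heavy item as a bundle of size one. Whenever some weight has three bundles of the same size, merge two of them. This preserves the numbers of copies that can be selected. Discard the bundles of weight at least $b$.

A bundle of $2^j$ copies with total weight $a$ has value $2^{j(1-m)}a^m$. So the bundles split into $O(\log^2b)$ classes, each consisting of distinct weights in a range $[w,2w)$ with values $\beta a^m$ for a common $\beta$. We add the classes one after another, and call the bundles items again.

*Adding one class.* Let $K=b/w\ge2$ and $\lambda=10\log_2b$. A feasible solution uses at most $K$ items of the class. Form $\lceil10K\ln b\rceil$ groups in succession. Each group takes every remaining item independently with probability $1/K$. Items left over at the end are discarded.

For each group, run $\lambda$ independent trials, each starting from the current table. A trial colors the items of the group independently and uniformly with $\lambda^2$ colors. For each color class $R$ in turn, it replaces $F$ by $\max(F,H)$ on $[0,b)$, with $H$ as in Lemma 4.1. The pointwise maximum over the trials becomes the current table.

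*Correctness.* All tables are nondecreasing, and each entry on $[0,b)$ is the value of a feasible solution. Fix an optimal solution $T$ for some capacity. The algorithm attains its value unless one of the following occurs:

- An item of $T$ is left over. This has probability at most $b^{-10}$ per item.
- A group receives more than $\lambda$ items of $T$. This has probability at most $\binom K\lambda K^{-\lambda}\le1/\lambda!\le2b^{-10}$ per group.
- A group receives at most $\lambda$ items of $T$, but no trial gives them distinct colors. This has probability at most $2^{-\lambda}=b^{-10}$ per group.

A union bound over all capacities, classes, groups and items of $T$ gives an error probability below $1/b$.

*Running time.* Consider color $i$ of some trial. Condition on all random choices for earlier classes and groups, and on the first $i-1$ color classes of this trial. This fixes the input table.

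Let $A$ consist of the items of the class that lie in no earlier group and in none of those color classes. Put $p=1/(K\lambda^2)$. Under the conditioning, $R$ contains each element of $A$ independently with probability

$$\frac p{1-(i-1)p}\le2p\le\frac wb.$$

So Lemma 4.1 applies. Each class makes $\tilde O(b/w)$ calls, and the total expected time is $O(n)+\tilde O(b^{13/9+3\varepsilon})$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the theorem. □

## 6 Extensions and Other Remarks

Sections 2 to 5 use the integrality of $m$ only to represent values by $O(\log b)$ bits. Theorem 1.1 therefore holds for every fixed real $m>0$ with $m\ne1$, including roots, provided that $m$-th powers and exact real arithmetic have unit cost.

Repeated weights enter only through their counts. The theorem thus covers bounded and unbounded multiplicities too, with $n$ the number of item types.

We now turn to the limits on further improvement.

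**Proof of Theorem 1.2:** We use a digit construction of sets without approximate arithmetic progressions (compare [FSY21]). Let $\theta=\delta/\gamma$. By [Beh46], for a large constant $B$ there is a set of integers $D\subseteq[0,B/8)$ with $|D|\ge B^{1/(1+\theta)}$ and no nontrivial three-term progression. Let $Z$ consist of $N$ integers written in base $B$ with $\lceil\log_{|D|}N\rceil$ digits from $D$. Then $\max Z=O(N^{1+\theta})$.

Suppose that $z_1,z_2,z\in Z$ are not all equal, and let $i$ be the highest position where their digits disagree. Then $|z_1+z_2-2z|\ge B^i/2$, and so

$$|z_1-z|+|z_2-z|\le4B\,|z_1+z_2-2z|.\tag{7}$$

Index the given convolutions $(X_z,Y_z)$ by $z\in Z$. Put $W=CN(1+\max Z)\ge CN^2$, for a constant $C$ that is large in terms of $m$ and $B$. *Cluster $z$* consists of items with weights

$$W+12Nz+x\quad(x\in X_z),\qquad W+12Nz+2N+y\quad(y\in Y_z).$$

For $0\le k\le2N-2$, consider the capacity $2u=2W+24Nz+2N+k$. All the weights, and $u$ itself, lie in $[W,W+12W/C]$. So at most two items fit, and a single item has value below $2u^m$.

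Suppose that $k\in X_z+Y_z$. Some pair then fills the capacity exactly, and by convexity its value is at least $2u^m$. Take any feasible pair with weights $a,a'$, and let $d=2u-a-a'\ge0$. Taylor's theorem gives

$$a^m+a'^m\le2u^m-mu^{m-1}d+O\big(u^{m-2}\,[(a-u)^2+(a'-u)^2]\big).\tag{8}$$

There are two cases to exclude.

1. Both items are in cluster $z$ and $d\ge1$. Then the square bracket in (8) is $O(N^2)=O(Wd/C)$.
2. Their clusters $z_1,z_2$ are not both $z$. By (7) and feasibility, $e=2z-z_1-z_2\ge1$, and hence $d\ge8Ne$. By (7) again, $|a-u|$ and $|a'-u|$ are $O(Bd)$. They are also at most $12W/C$, so the square bracket is $O(BWd/C)$.

In both cases the value is below $2u^m$ when $C$ is large. The optimum is therefore a pair in cluster $z$ with $d=0$. The offset $2N$ forces one item to come from $X_z$ and the other from $Y_z$. By strict convexity, the value of such a pair is a strictly decreasing function of $x$, so the optimum uses the minimum witness.

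We recover $x$ from $\mathrm{OPT}(2u)$ by binary search, and check that it is a witness. If the search or the check fails, then $k\notin X_z+Y_z$. The instance has $O(N^2)$ items and $b=O(N^{2+\theta})$, which gives the stated time. □

For an arbitrary convex value function, one cluster with $z=0$ and $W=10N$ suffices. Give weight $a$ the value $10^3N^2a+a^2$. An optimum then maximizes the total weight first and the sum of squares second, so it again reveals the minimum witness, now with $b=O(N)$. This is the embedding mentioned in the introduction.

We do not know the best exponent for $\mathcal X_m$. Our $13/9$ comes from balancing the two costs $b(b^2/\nu)^{1/3}$ and $b\nu^{2/3}$ at $\nu=b^{2/3}$, and we have no reason to think it is optimal.
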